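# A Dimension-free Gordon Inequality for Sub-Gaussian Random Projections, and the Extreme Eigenvalues of Compressive Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a version of Gordon's comparison inequality for all random matrices with independent, centred, unit-variance sub-Gaussian entries. Its leading constant is one and its remainder is of order one, whatever the dimensions. It is obtained by replacing the auxiliary Gaussian vector with a least favourable isotropic vector. In particular, the Davidson–Szarek bounds and their effective dimension version hold for sub-Gaussian projections with unchanged leading terms, which answers a question of Kabán (2015). We then prove a converse for the compression $RBR^T$ of any symmetric, possibly indefinite, matrix $B$ to $k$ dimensions. Its largest eigenvalue is the maximum of $\mathrm{Tr}(T^TBT)$ over a Frobenius ball of radius $\sqrt k\pm O(1)$ around the identity. No condition on the spectrum or the aspect ratio is needed. As an application we determine how much covariance misspecification survives a random projection.

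**Keywords:** comparison inequalities, extreme eigenvalues, sub-Gaussian random projection, effective dimension, covariance misspecification

## 1. Introduction

Suppose that two classes in $\mathbb R^d$, with covariances $\Sigma_0$ and $\Sigma_1$, are observed through a $k\times d$ random matrix $R$. The error of Fisher's linear discriminant (FLD) on the projected data depends on the compressive covariances $R\Sigma_iR^T$. It also depends on the matrix

$$M=(R\Sigma_0R^T)^{-1/2}\,R\Sigma_1R^T\,(R\Sigma_0R^T)^{-1/2},\tag{1}$$

which measures the failure of the shared covariance model.

For Gaussian $R$, Kabán (2015) extended the argument of Davidson & Szarek (2001) to confine the singular values of $R\Sigma^{1/2}$ between $\sqrt{\mathrm{Tr}(\Sigma)}\pm\sqrt{k\lambda_{\max}(\Sigma)}$, up to a dimension-free fluctuation. She asked whether equally sharp bounds hold for sub-Gaussian $R$. The obstacle is that the proof uses the inequalities of Slepian and Gordon, which are specific to Gaussian processes. Her analysis also leaves open the true size of the eigenvalues of $M$, since it bounds the two covariances in (1) separately.

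Existing tools do not settle these questions. Norm and chaining estimates (Vershynin, 2011; Liaw et al., 2017) lose a constant factor. Universality theorems (Oymak & Tropp, 2018; Brailovskaya & van Handel, 2024; Tropp, 2026) keep the constant, but their remainders grow with the dimension. For an $n\times n$ sign matrix, the last of these gives a remainder of order $n^{1/4}\sqrt{\log n}$. Finer estimates than ours are available for $\Sigma=I$ and symmetrically distributed entries (Feldheim & Sodin, 2010), and at regular spectral edges under restrictions on the dimensions (Knowles & Yin, 2017). Han (2022) gave a dimension-free first-order formula for the error of the sample covariance of Gaussian data.

The closest result is that of Webb & Lynch-Davies (2026). For an $m\times n$ matrix with independent isotropic rows of variance proxy $\kappa^2$, they obtain the thresholds $\sqrt m\pm\kappa\sqrt n$ with a remainder of order one. This settles the case $\Sigma=I$ when $\kappa=1$, for instance for random signs. Their hypothesis is weaker than ours, and under it the factor $\kappa$ cannot be removed.

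We give a sub-Gaussian replacement for the comparison inequality itself, and show that it is exact for the compression of every symmetric matrix. One consequence concerns the following extension of the ridge effective dimension to indefinite matrices.

**Definition 1** *The signed effective dimension of a symmetric matrix $H$ is*
$$d_{\rm eff}(H)=\sup\left\{\mathrm{Tr}\,[H(H+\kappa I)^{-1}]:\ \kappa>0,\ H+\kappa I\succ0\right\}.$$

We shall see that $RHR^T$ is positive definite with high probability when $k$ is below $d_{\rm eff}(H)$, and fails to be so when $k$ is above it. The transition has bounded width on the scale of $\sqrt k$.

Section 2 states the main results and proves the comparison inequality. Section 3 proves the converse. Section 4 returns to the matrix $M$ and to compressive FLD.

## 2. New Dimension-free Comparison Bounds for Sub-Gaussian Matrices

### 2.1. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $Q[w]=w^TQw$. Throughout, **the rows of $R$ are independent, and each row $x$ satisfies $\mathrm Ex=0$, $\mathrm Exx^T=I_d$ and**

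$$\Pr\{|x^TAx-\mathrm{Tr}A|>s\}\le2\exp\left(-\frac1K\min\left\{\frac{s^2}{\|A\|_F^2},\frac s{\|A\|}\right\}\right)\tag{2}$$

**for all symmetric $A\neq 0$ and all $s>0$.** By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), this holds whenever the entries are independent, centred, of variance one and sub-Gaussian. In that case $K$ depends only on the largest sub-Gaussian norm of an entry.

Positive constants $c,C$ depend only on $K$ and may change from line to line. From (2) we have, for symmetric $A$, any matrix $A'$ and any vector $v$,

$$\|x^TAx-\mathrm{Tr}A\|_{\psi_1}\le C\|A\|_F,\qquad\big\|\,\|A'x\|^2\big\|_{\psi_1}\le C\|A'\|_F^2,\qquad\|v^Tx\|_{\psi_2}\le C\|v\|.\tag{3}$$

We use the standard properties of the sub-exponential and sub-Gaussian norms $\psi_1,\psi_2$ (Vershynin, 2018, Chapter 2).

The *graph* of $R$ is the subspace $\{(u,R^Tu):u\in\mathbb R^k\}$. Gordon's inequality, together with Gaussian concentration, keeps the graph away from a given set. We quote it only for comparison.

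**Lemma 2** (Gordon, 1985) *Let $R$ be standard Gaussian, let $S\subset\mathcal S^{k-1}\times\mathbb R^d$ be compact, and let $(h,g)\sim\mathcal N(0,I_{k+d})$. With probability at least $1-e^{-t^2/2}$,*
$$\min_{(u,y)\in S}\|y-R^Tu\|\ \ge\ \mathrm E\min_{(u,y)\in S}\{\|y-g\|-h^Tu\}-t.$$

This statement is false for sub-Gaussian matrices. For $k=1$ and $S=\{1\}\times\{-1,1\}^d$ the expectation is of order $\sqrt d$, yet the graph of a sign matrix always meets $S$.

### 2.2. New bounds

The remedy is to retain only the second moments of $(h,g)$.

**Definition 3** *The isotropic margin of a nonempty set $S\subset\mathcal S^{k-1}\times\mathbb R^d$ is*
$$\gamma(S)=\inf\left\{(\mathrm E\|y-g\|^2)^{1/2}-\mathrm E\,h^Tu\right\}.$$
*The infimum is over all jointly distributed $(u,y)$ and $\zeta=(h,g)$ such that $(u,y)$ takes finitely many values, all in $S$, and $\mathrm E\zeta\zeta^T=I_{k+d}$.*

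**Theorem 4 (Sub-Gaussian Gordon inequality)** *For every such $S$ and every $t\ge0$, with probability at least $1-2e^{-ct^2}$,*
$$\inf_{(u,y)\in S}\|y-R^Tu\|\ \ge\ \gamma(S)-t.\tag{4}$$
*In particular, if $\gamma(S)\ge t$, the graph of $R$ meets $S$ with probability at most $2e^{-ct^2}$.*

For a symmetric $d\times d$ matrix $B$ and $r\ge0$, put
$$\Lambda_B(r)=\max\{\mathrm{Tr}(T^TBT):\ T\in\mathbb R^{d\times d},\ \|T-I\|_F\le r\}.$$

**Theorem 5 (Two-sided bounds on the extreme eigenvalues)** *For all $k$, $d$ and all symmetric $B$,*
$$\Pr\{\lambda_{\max}(RBR^T)>\Lambda_B(\sqrt k+t)\}\le2e^{-ct^2},\qquad t\ge0,\tag{5}$$
$$\Pr\{\lambda_{\max}(RBR^T)<\Lambda_B(\sqrt k-t)\}\le2e^{-ct^2},\qquad0\le t\le\sqrt k.\tag{6}$$

The smallest eigenvalue is covered by passing to $-B$. Taking $B=\pm\Sigma$ answers Kabán's question.

**Corollary 6** *For $\Sigma\succeq0$ and $t\ge0$, with probability at least $1-4e^{-ct^2}$, every eigenvalue $\lambda$ of $R\Sigma R^T$ satisfies*
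$$\left|\sqrt\lambda-\sqrt{\mathrm{Tr}(\Sigma)}\right|\le(\sqrt k+t)\sqrt{\lambda_{\max}(\Sigma)}.$$

Theorem 4 also handles additive and two-sided deformations. Let $P_1,P_2$ be the coordinate projections of $\mathbb R^k\oplus\mathbb R^d$, and set
$$\mathcal R=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad\mathcal V(G)=\mathrm{Tr}(P_2G)P_1+\mathrm{Tr}(P_1G)P_2.$$

**Corollary 7** *For any symmetric $H$ and any $A_1,A_2$ of compatible sizes, each of the following holds with probability at least $1-2e^{-ct^2}$:*
$$\lambda_{\max}(H+\mathcal R)\le\inf_{G\succ0}\lambda_{\max}\big(H+G^{-1}+\mathcal V(G)\big)+t,\tag{7}$$
$$\|A_1RA_2\|\le\|A_1\|_F\|A_2\|+\|A_1\|\|A_2\|_F+t\|A_1\|\|A_2\|.\tag{8}$$

**Remark 8** The infimum in (7) is Lehner's (1999) formula for the spectral edge of the corresponding free model. Collins & Yamagishi (2026) derive bounds of this type for Gaussian matrices by a comparison argument. Inequality (8) is Chevet's (1978) bound for ellipsoids, with its Gaussian constants. The window in Theorem 5 cannot be made $o(1)$ in general, as the $\chi^2_k$ variable obtained for $d=1$ shows.

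**Example 1** Let $S=\mathcal U\times\{0\}$, and let $w_*(\mathcal U)$ be the supremum of $\mathrm{Tr}[(\mathrm Euu^T)^{1/2}]$ over distributions on $\mathcal U$. The Cauchy–Schwarz inequality in an eigenbasis of $\mathrm Euu^T$ gives $\mathrm Eh^Tu\le w_*(\mathcal U)$. Hence (4) yields $\inf_{u\in\mathcal U}\|R^Tu\|\ge\sqrt d-w_*(\mathcal U)-t$. For sets of sparse vectors, $w_*$ can be much larger than the Gaussian width. The theorem is best suited to sets described by quadratic inequalities.

**Proof of (5) and Corollary 6.** Let $S=\mathcal S^{k-1}\times\{y:B[y]>\Lambda_B(\sqrt k+t)\}$, which we may assume nonempty. In Definition 3, put $T=(\mathrm Eyy^T)^{1/2}$. Then $\mathrm{Tr}(TBT)>\Lambda_B(\sqrt k+t)$, so $\|T-I\|_F>\sqrt k+t$. As in Example 1, $\mathrm Eg^Ty\le\mathrm{Tr}\,T$, whence $\mathrm E\|y-g\|^2\ge\|T-I\|_F^2$. Also $\mathrm Eh^Tu\le\sqrt k$. Thus $\gamma(S)\ge t$, and Theorem 4 gives (5).

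Corollary 6 follows because $\big|\|\Sigma^{1/2}T\|_F-\|\Sigma^{1/2}\|_F\big|\le\|\Sigma\|^{1/2}\|T-I\|_F$. □

**Proof of Corollary 7.** Fix $G\succ0$ and put $Q=G^{-1}+\mathcal V(G)+tI$. If $\mathcal R\preceq Q$ fails, the graph meets the set $S$ of those $(u,y)$, with $\|u\|=1$, for which some $v$ satisfies $2y^Tv>Q[(u,v)]$.

In Definition 3, choose such a $v\ne0$ for each value of $(u,y)$. Put $w=(u,v)$ and $b=(\mathrm E\|v\|^2)^{1/2}$. Then
$$\begin{aligned}2b\left((\mathrm E\|y-g\|^2)^{1/2}-\mathrm Eh^Tu\right)&\ge2\mathrm Ey^Tv-2\mathrm E\,w^T(bh,g)\\&\ge2\mathrm Ey^Tv-\mathrm EG^{-1}[w]-b^2\mathrm{Tr}(P_1G)-\mathrm{Tr}(P_2G)\\&\ge t(1+b^2).\end{aligned}$$
So $\gamma(S)\ge t$, and $\mathcal R\preceq Q$ with the stated probability. Taking $G$ along a minimising sequence gives (7).

For (8), normalise $\|A_1\|=\|A_2\|=1$ and take
$$G=\mathrm{diag}\big(A_1^TA_1/\|A_1\|_F,\ A_2A_2^T/\|A_2\|_F\big)+\epsilon I.$$
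Test $\mathcal R\preceq Q$ on the vectors $(A_1^Ta_1,A_2a_2)$ with $\|a_1\|=\|a_2\|=1$, and let $\epsilon\to0$. □

### 2.3. Proof of Theorem 4: reduction to one quadratic form

We enclose $S$ in a quadric, and then eliminate the rows of $R$ one at a time. Tracking resolvent traces under such updates is the barrier method of Batson et al. (2012), developed for random rows by Srivastava & Vershynin (2013), Chafaï & Tikhomirov (2018) and Webb & Lynch-Davies (2026). The new ingredient is a potential defined for an arbitrary quadratic form on the graph. It is the product of two slacks, and it is re-optimised after every row. Its drift absorbs the error of each step within that step, so errors do not accumulate with $k$.

Let $Q$ be a symmetric matrix on $\mathbb R^k\oplus\mathbb R^d$. For $m\ge0$ and $z\in\mathbb R$ such that $L=mQ+P_2-zP_1\succ0$, define
$$G=L^{-1},\qquad N=G-P_2,\qquad\tau=1-\mathrm{Tr}(P_1N),\qquad\sigma=z-\mathrm{Tr}(P_2N).\tag{9}$$
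We call $(m,z)$ a *certificate of value $\tau\sigma$* if $\tau>0$ and $\sigma>0$. For $k\ge1$ a certificate has $m>0$, because $m=0$ forces $\sigma=z<0$. Let $\Gamma(Q)$ be the supremum of the values of all certificates, or zero if there are none.

**Proposition 9** *There are $\theta,\gamma_0>0$, depending only on $K$, such that for every $Q$,*
$$\Pr\{Q\text{ is not positive definite on the graph of }R\}\le e^{-\theta(\Gamma(Q)-\gamma_0^2)}.$$

Certificates are supplied by duality.

**Lemma 10** *If $S$ is compact and $\gamma(S)\ge t>1$, there is a $Q$ with $Q[w]\le0$ on $S$ and $\Gamma(Q)\ge t^2-1$.*

**Proof.** Let $\mathcal K$ be the convex hull of $\{ww^T:w\in S\}$, which is compact. For $G\succ0$, $\rho\in\mathcal K$ and $a\ge0$, define
$$\mathcal F=\mathrm{Tr}[\rho(G^{-1}-P_2)]+\mathrm{Tr}(P_2G)-d-a^2\big(1-\mathrm{Tr}(P_1G)\big)+2ta.$$
We first show that $\inf_G\mathcal F\le0$. Write $\rho=\mathrm Eww^T$, with $w=(u,y)$ finitely supported in $S$. Put $J=aP_1+P_2$ and $T=(J\rho J)^{1/2}$. Let $\zeta=(h,g)$ be the sum of $T^+Jw$ and an independent standard Gaussian vector in $\ker T$. Then $\mathrm E\zeta\zeta^T=I$ and $\mathrm E\zeta^TJw=\mathrm{Tr}\,T$. Definition 3 gives
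$$2ta\le a^2+\mathrm E\|y-g\|^2-2a\,\mathrm Eh^Tu=a^2+\mathrm{Tr}(P_2\rho)+d-2\mathrm{Tr}\,T.$$
On the other hand, $\inf_G\{\mathrm{Tr}(\rho G^{-1})+\mathrm{Tr}(J^2G)\}\le2\mathrm{Tr}\,T$. This is a standard formula of Bures–Wasserstein geometry (Bhatia et al., 2019). For invertible $\rho$ and $J$, take $G=J^{-1}TJ^{-1}$. Otherwise add $\epsilon I$ to both and let $\epsilon\to0$. The two inequalities give $\inf_G\mathcal F\le0$.

The function $\mathcal F$ is continuous, convex in $G$, and concave in $(\rho,a^2)$. Put $C_S=d+\max_S\|y\|^2$ and fix $a_0>(C_S+1)/t$. By the minimax theorem (Sion, 1958), there is a $G\succ0$ with $\mathcal F\le1$ for all $\rho\in\mathcal K$ and $a\in[0,a_0]$.

Let $\tau=1-\mathrm{Tr}(P_1G)$. At $a=a_0$ we get $2ta_0-a_0^2\tau\le C_S+1<ta_0$, so $\tau>t/a_0$. We may therefore take $a=t/\tau$ and $\rho=ww^T$. This shows that $Q=G^{-1}-P_2+zP_1$ is nonpositive on $S$, where
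$$z=\mathrm{Tr}(P_2G)-d+t^2/\tau-1.$$
The pair $(1,z)$ is a certificate for $Q$ of value $t^2-\tau\ge t^2-1$. □

### 2.4. Eliminating one row

Let $e$ be the first coordinate vector of $\mathbb R^k$ and $x$ the first row of $R$, both viewed in $\mathbb R^k\oplus\mathbb R^d$. If $Q[e+x]>0$, define
$$Q'[w']=\min_{s\in\mathbb R}Q[w'+s(e+x)],\qquad w'\perp e.$$
Then $Q$ is positive definite on the graph of $R$ if and only if $Q[e+x]>0$ and $Q'$ is positive definite on the graph of the remaining rows.

**Lemma 11** *Suppose that $m>0$ and $L\succ0$. In the notation (9), put*
$$f=Ne,\quad v=Nx,\quad p=e^TNe>0,\quad\beta=e^TNx,\quad\xi=x^TNx-\mathrm{Tr}(P_2N),$$
$$\Delta=(1-\beta)^2+p(\sigma-\xi),\qquad V=(\xi-\sigma)ff^T+(1-\beta)(fv^T+vf^T)+p\,vv^T.$$
*If $\Delta>0$, then $Q[e+x]>0$. The matrix $L'$ formed from $Q'$ with the same $(m,z)$ is positive definite, and its slacks are*
$$\tau'=\tau+\frac{p-\mathrm{Tr}(P_1V)}\Delta,\qquad\sigma'=\sigma-\frac{\mathrm{Tr}(P_2V)}\Delta.\tag{10}$$
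*If $\sigma>\xi$, then $\Delta>0$ and each slack decreases by at most $\|v\|^2/(\sigma-\xi)$.*

**Proof.** Let $U=[e,x]$, and set
$$\Theta=\begin{pmatrix}\|x\|^2+z&-1\\-1&0\end{pmatrix},\qquad\tilde L=L+U\Theta U^T,\qquad\Omega=\Theta^{-1}+U^TGU=\begin{pmatrix}p&\beta-1\\\beta-1&\xi-\sigma\end{pmatrix}.$$
For $w=w'+s(e+x)$ with $w'\perp e$, expanding the squares gives
$$\tilde L[w]=mQ[w]+\|P_2w'\|^2-z\|P_1w'\|^2.\tag{11}$$
Since $\Theta$ has one negative eigenvalue, $\tilde L$ has at most one nonpositive eigenvalue. Also $\det\tilde L/\det L=\det\Theta\det\Omega=\Delta>0$. Hence $\tilde L\succ0$.

By (11), $Q[e+x]>0$ and $L'[w']=\min_s\tilde L[w'+s(e+x)]$. So $L'\succ0$, and $L'^{-1}$ is the compression to $e^\perp$ of $(I-xe^T)\tilde L^{-1}(I-ex^T)$.

Woodbury's identity gives $\tilde L^{-1}=G-GU\Omega^{-1}U^TG$. Moreover,
$$(I-xe^T)GU=NU-x\,(1,0)\,\Omega,\qquad(I-xe^T)G(I-ex^T)=G-xf^T-fx^T+p\,xx^T.$$
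Consequently
$$(I-xe^T)\tilde L^{-1}(I-ex^T)=G-NU\Omega^{-1}U^TN=G+V/\Delta.$$
Taking the traces of the two blocks, and using $p\Delta+e^TVe=p$, proves (10). If $\sigma>\xi$, completing the square in $f$ gives $V\preceq\Delta\,vv^T/(\sigma-\xi)$, which proves the last claim. □

The lemma is invariant under a rescaling. For $a>0$ let $W=aP_1+a^{-1}P_2$, and replace
$$(N,\tau,\sigma)\quad\text{by}\quad(\hat N,\hat\tau,\hat\sigma)=(W^{1/2}NW^{1/2},\ a\tau,\ \sigma/a).\tag{12}$$
Then $\Delta$ and $\tau\sigma$ are unchanged, and $V$ becomes $W^{1/2}VW^{1/2}$. So (10) and the last claim also hold for the rescaled quantities.

### 2.5. Lower bound on the potential after one step

Write $\Gamma'=\Gamma(Q')$, with $\Gamma'=0$ if $Q[e+x]\le0$.

**Lemma 12** *There are $\theta>0$ and $\gamma_0\ge2$, depending only on $K$, with the following property. If $k\geq1$ and $Q$ has a certificate of value $\Gamma_0\ge\gamma_0^2$, then $\mathrm Ee^{-\theta\Gamma'}\le e^{-\theta\Gamma_0}$.*

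The proof occupies the rest of this subsection. We choose $\theta$ small first, and then $\gamma_0$ large.

#### 2.5.1. Optimising the certificate

Let $(m_0,z_0)$ be the given certificate. Consider all certificates with $m\le m_0$ and value at least $\Gamma_0$. They satisfy $-d<z<mQ[e]$ and $\mathrm{Tr}\,G\le1+z+d$, so they form a compact set. Choose one of maximal value $\gamma^2$. It suffices to prove $\mathrm Ee^{-\theta(\Gamma'-\gamma^2)}\le1$.

Apply (12) with $a=\sqrt{\sigma/\tau}$. Then $\hat\tau=\hat\sigma=\gamma$ and $a=\gamma/\tau\ge\gamma$. With $a$ held fixed, the derivative of the value in any direction is $\gamma$ times the derivative of
$$\hat\tau+\hat\sigma=a+z/a-\mathrm{Tr}(WN).$$

When $z$ varies, $G$ has derivative $NP_1N$. So $\hat\tau+\hat\sigma$ has derivative $(1-\|\hat NP_1\|_F^2)/a$, which must vanish.

Along $(1-\delta)(m,z)$, the derivative of $G$ at $\delta=0$ is
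$$G-GP_2G=N-NP_2-P_2N-NP_2N.$$
So $\hat\tau+\hat\sigma$ has derivative
$$-\sigma/a-a(1-\tau)+a\|\hat NP_2\|_F^2=a(\|\hat NP_2\|_F^2-1),$$
which must be nonpositive. We conclude that
$$\|\hat NP_1\|_F=1,\qquad\|\hat NP_2\|_F\le1.\tag{13}$$

From now on, $f,v,p,\beta,\xi,V$ are formed from $\hat N$ and $\hat\sigma$. The matrix $\hat G=W^{1/2}GW^{1/2}=\hat N+P_2/a$ is positive definite, with norm at most $\sqrt2+1/2<2$. Since $f=\hat Ge$, the number $\omega=\|f\|^2$ satisfies
$$0<p^2\le\omega\le\min\{1,2p\}.\tag{14}$$

#### 2.5.2. Typical rows

By (3) and (13), the variable $Z=1+|\xi|+\|v\|^2+\beta^2/\omega$ satisfies $\|Z\|_{\psi_1}\le C$. Define
$$b=1+p\gamma,\qquad\nu=\omega/b,\qquad\mu=\gamma^2\nu,\qquad q=(\sqrt{\omega Z}+pZ)/b,$$
and let $\mathcal E=\{pZ\le b/400\}$. By (14), $\gamma\nu\le2$ and $q\le2\sqrt\omega Z/b$. On $\mathcal E$ we also have $q\le3\sqrt{pZ/b}\le1/6$. Hence, on $\mathcal E$,
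$$\gamma q^2\le\min\{9Z,\ 4\gamma\nu Z^2\}.\tag{15}$$

We work on $\mathcal E$. There $|\Delta-b|\le2|\beta|+\beta^2+p|\xi|\le3bq$, so
$$2/3\le b/\Delta\le2,\qquad|b/\Delta-1|\le6q.$$
The trace norm of $V+\gamma ff^T$ is at most $3\omega Z+2\sqrt{\omega Z}+pZ\le Cbq$. Also $p\le bq$. By (10), each rescaled slack changes by at most $C(\gamma\nu+q)\le C$. For large $\gamma_0$ both remain positive, so $(m,z)$ is a certificate for $Q'$.

The two changes add up to $(\gamma\omega+\Xi)/\Delta$, where
$$\Xi=p(1-\|v\|^2)-2f^Tv-\xi\omega+2\beta f^Tv,\qquad|\Xi|\le Cbq.$$
The last two terms of $\Xi$ have total absolute value at most $3\omega Z$. By (13), $\mathrm E\|v\|^2\le1$. Multiplying the new slacks and using (15), we obtain on $\mathcal E$
$$\Gamma'-\gamma^2\ \ge\ \tfrac23\mu+\gamma\Xi/b-C\gamma q^2-C(\gamma\nu+q)^2\ \ge\ \tfrac23\mu+X_1+X_2-Y,$$
where
$$X_1=\frac{\gamma p}b(\mathrm E\|v\|^2-\|v\|^2),\qquad X_2=-\frac{2\gamma}bf^T\hat Nx,\qquad Y=C\min\{Z,\gamma\nu Z^2\}.$$

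The variables $X_1$ and $X_2$ are centred. By (3), (13) and (14),
$$\|X_1\|_{\psi_1}\le C\min\{1,\sqrt\mu\},\qquad\|X_2\|_{\psi_2}\le C\sqrt\mu.$$
For small $\theta$ it follows that $\mathrm Ee^{-3\theta X_i}\le e^{C\theta^2\mu}$. Similarly,
$$\mathrm Ee^{3\theta Y}\le1+3\theta\,\mathrm E[Ye^{3\theta Y}]\le1+C\theta\gamma\nu\le e^{C\theta\mu/\gamma}.$$
By Hölder's inequality, for small $\theta$ and large $\gamma_0$,
$$\mathrm E\big[\mathbf 1_{\mathcal E}\,e^{-\theta(\Gamma'-\gamma^2)}\big]\le e^{-\theta\mu/2}\le1-\theta p^2/4.\tag{16}$$
The last step uses $\mu\ge\gamma^2p^2/(1+\gamma)\ge p^2$.

#### 2.5.3. Atypical rows

An unusually large row may destroy the optimal certificate. As in Srivastava & Vershynin (2013) and Webb & Lynch-Davies (2026), we retreat from the barrier by an amount matched to the deviation. We claim that
$$\Pr\{\gamma^2-\Gamma'>12\gamma s\}\le Ce^{-c\gamma s}\qquad\text{for all }s\ge1.\tag{17}$$
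Since $\Gamma'\ge0$, we may assume $s<\gamma/6$. Put $\delta=s/a$, and consider the pair $((1-\delta)m,\ (1-\delta)z-sa)$. Its matrix is $L_s=(1-\delta)L+sW\succ0$. Rescale with the same $a$, and write $O=((1-\delta)I+s\hat G)^{-1}$. Then
$$\hat G_s=((1-\delta)\hat G^{-1}+sI)^{-1}=O\hat G,\qquad\hat N_s=\hat G_s-P_2/a=O\hat N\big(P_1+(1-\delta)P_2\big).$$
As $(1-\delta)\|O\|\le1$ and $0\prec\hat G_s\preceq I/s$, we get
$$\|\hat N_sx\|\le\|v\|,\qquad\|\hat N_sP_2\|_F\le1,\qquad\|\hat N_s\|\le1/s.\tag{18}$$

The retreat costs little slack. From $\hat G_s\preceq\hat G/(1-\delta)$,
$$\hat\tau_s\ge a-\frac{a-\gamma}{1-\delta}\ge\gamma-s.$$
Operator convexity of the inverse gives $\hat G_s\preceq(1-\delta)\hat G+(\delta/a)I$. Thus $\mathrm{Tr}(P_2\hat N_s)\le(1-\delta)\mathrm{Tr}(P_2\hat N)$, and
$$\hat\sigma_s\ge(1-\delta)\gamma-s\ge\gamma-2s.$$

Let $\xi_s=x^T\hat N_sx-\mathrm{Tr}(P_2\hat N_s)$. By (2), (3) and (18), the inequalities $\xi_s\le\gamma/4$ and $\|v\|^2\le\gamma s$ both hold outside an event of probability $Ce^{-c\gamma s}$. When they hold, $\hat\sigma_s-\xi_s\ge\gamma/4$, and the last claim of Lemma 11 leaves both slacks at least $\gamma-6s>0$. This proves (17).

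For small $\theta$, (17) implies $\mathrm Ee^{2\theta(\gamma^2-\Gamma')}\le Ce^{24\theta\gamma}$. Also
$$\Pr(\mathcal E^c)=\Pr\{Z>(\gamma+1/p)/400\}\le2e^{-c\gamma-c/p}.$$
By the Cauchy–Schwarz inequality, after decreasing $\theta$ if necessary,
$$\mathrm E\big[\mathbf 1_{\mathcal E^c}\,e^{-\theta(\Gamma'-\gamma^2)}\big]\le Cp^2e^{-c\gamma}.$$
For large $\gamma_0$ this is at most $\theta p^2/4$. Adding (16) proves Lemma 12. □

### 2.6. Completing the proof

Proposition 9 follows by induction on $k$. For $k=0$ the graph is $\{0\}$ and the probability is zero. For $k\ge1$ we may assume $\Gamma(Q)>\gamma_0^2$. Given the first row, the induction hypothesis bounds the failure probability by $e^{-\theta(\Gamma'-\gamma_0^2)}$. Take expectations, apply Lemma 12, and let $\Gamma_0$ tend to $\Gamma(Q)$.

Together with Lemma 10, this shows that the graph meets a compact set of margin at least $t$ with probability at most
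$$\min\{1,e^{-\theta(t^2-1-\gamma_0^2)}\}\le2e^{-ct^2}.$$

To prove (4), we may assume $r=\gamma(S)-t>0$. For a finite set $S_0\subset S$, let
$$S_1=\{(u,y'):\ \|y'-y\|\le r\text{ for some }(u,y)\in S_0\}.$$
This set is compact, and $\gamma(S_1)\ge\gamma(S)-r=t$ by the triangle inequality in $L^2$. Hence $\min_{S_0}\|y-R^Tu\|<r$ has probability at most $2e^{-ct^2}$. Letting $S_0$ increase to a countable dense subset of $S$ gives (4). The last assertion of Theorem 4 follows by applying (4) with $t'\uparrow t$. ■

## 3. The Matching Lower Bound

We now prove (6). Fix $z\in\mathbb R$. On the interval $\mathcal I_B=\{m\ge0:mB\prec I\}$ define
$$A_m=(I-mB)^{-1}-I,\qquad\varphi_B(m)=mz-\mathrm{Tr}A_m,\qquad D(B)=\sup_{\mathcal I_B}\varphi_B.$$
The function $\varphi_B$ is concave and vanishes at zero. Minimising the middle expression below over all $T$ shows that
$$\mathrm{Tr}(T^TBT)\ge z\quad\Longrightarrow\quad\|T-I\|_F^2\ge\|T-I\|_F^2-m\big(\mathrm{Tr}(T^TBT)-z\big)\ge\varphi_B(m).\tag{19}$$
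For $z=\Lambda_B(\sqrt k-t)$ this gives $\sqrt{D(B)}\le\sqrt k-t$. So (6) is a consequence of the following.

**Proposition 13** *If $t>0$ and $\sqrt k\ge\sqrt{D(B)}+t$, then $\Pr\{RBR^T\prec zI\}\le2e^{-ct^2}$.*

### 3.1. The elimination process

First suppose that $B\preceq0$ and $z\ge0$. If $z>0$, then $D(B)=\infty$, which is excluded. If $z=0$, then $D(B)=\mathrm{rank}\,B<k$ and the probability is zero. We may therefore assume that $z<0$ or that $B$ has a positive eigenvalue. This property passes to every $B'\succeq B$. It makes $\varphi_B$ tend to $-\infty$ at the right end of $\mathcal I_B$.

Given the next row $x$, *stop* if $B[x]\ge z$. Otherwise replace $B$ by
$$B'=B+\frac{Bxx^TB}{z-B[x]}.$$
By Schur complements, $RBR^T\prec zI$ if and only if the process survives all $k$ rows. The same equivalence holds starting from any intermediate state.

Let $F(m)=mz-x^TA_mx$, which is concave in $m$. Since $A_m\succeq mB$, the process does not stop if $F(m)>0$ for some $m>0$. If it does not stop, the Sherman–Morrison formula shows that a number $m>0$ lies in $\mathcal I_{B'}$ exactly when $m\in\mathcal I_B$ and $F(m)>0$. In that case
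$$\varphi_{B'}(m)=\varphi_B(m)-\|A_mx\|^2/F(m).\tag{20}$$
Write $D=D(B)$ and $D'=D(B')$, with $D'=0$ on stopping. Then $0\le D'\le D$.

To analyse a step with $D>0$, multiply $(B,z)$ by a positive number so that $\varphi_B$ is maximised at $m=1$. This does not affect $D$ or $D'$. Put $A=A_1$. Stationarity gives
$$z=\mathrm{Tr}(A+A^2),\qquad D=\|A\|_F^2,\qquad\ell(m):=D-\varphi_B(m)=\mathrm{Tr}\big[(A_m-A)^2(I+A_m)^{-1}\big].$$
Since $\|I+A_m\|\le1+\sqrt D+\|A_m-A\|_F$, it follows that
$$\|A_m-A\|_F\le\ell(m)+\sqrt{\ell(m)(1+\sqrt D)}.\tag{21}$$

For $0<\epsilon<D$, the set $\{\ell\le\epsilon\}$ is an interval $[m_-,m_+]$ with $0<m_-<1<m_+$ and $\ell(m_\pm)=\epsilon$. Let $\bar m$ be its midpoint. By reflection about $\bar m$, any convex function $\chi$ on this interval satisfies
$$\chi\ge2\chi(\bar m)-\max\{\chi(m_-),\chi(m_+)\}.\tag{22}$$

### 3.2. The decrease of $D$ when it is large

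**Lemma 14** *Let $D>1$ and $\eta=\|Ax\|^2/D$. Then $X=\min\{\eta,D-D'\}$ satisfies $X\ge0$, $\mathrm EX^2\le C$ and $\mathrm EX\ge1-C_0/\sqrt D$, where $C_0\ge1$ depends only on $K$.*

**Proof.** We have $\mathrm E\eta=1$ and $\|\eta\|_{\psi_1}\le C$. It is therefore enough to show that
$$\Pr\{\eta-(D-D')>2r^2/\sqrt D\}\le Ce^{-cr}\qquad\text{for }r\ge1.\tag{23}$$
For $r>\sqrt D$ this follows from the tail of $\eta$. For $r\le\sqrt D$, take $\epsilon=r^2/\sqrt D$ and fix $m\in[m_-,m_+]$. By (21), $\|A_m-A\|_F\le3r$ and $\|A_m\|_F\le4\sqrt D$. Also
$$F(m)-D=-\ell(m)-(x^TA_mx-\mathrm{Tr}A_m).$$
So, by (3),
$$Z=1+\eta+\|(A_m-A)x\|^2/r^2+|F(m)-D|/\sqrt D$$
has $\psi_1$ norm at most $C$. If $Z\le r/32$, then $F(m)\ge D/2$ and
$$\left|\frac{\|A_mx\|^2}{F(m)}-\eta\right|\le\frac{6rZ+2Z^2}{\sqrt D}\le\frac\epsilon4.$$

Outside an event of probability $Ce^{-cr}$, this holds at all four points $m_-,m_+,\bar m,1$. The process then does not stop. By (20), the convex function $\chi=D-\varphi_{B'}-\eta$ is within $\epsilon/4$ of $\ell$ at those points. In particular $\chi(m_\pm)>\chi(1)$, so its minimum lies in $[m_-,m_+]$. By (22) this minimum, which equals $D-D'-\eta$, is at least $-2\epsilon$. This proves (23). □

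### 3.3. Stopping when $D$ is bounded

Put $D^*=4C_0^2$.

**Lemma 15** *From any state with $D\le D^*$, the process survives $l$ further rows with probability at most $Ce^{-cl}$.*

**Proof.** Since $D$ never increases, it suffices to show that the process stops within $C$ rows with probability at least $c$. We distinguish two ranges, separated by a constant $D_*\in(0,1/4]$ chosen below.

*The range $D\le D_*$.* If $D=0$, then $z-\mathrm{Tr}B=\varphi_B'(0)\le0$. If $D>0$, then $B=A(I+A)^{-1}$ with $\|A\|\le1/2$. This gives $z-\mathrm{Tr}B\le3D$ and $\|B\|_F\ge\frac23\sqrt D$. In both cases
$$z-\mathrm{Tr}B\le5\sqrt{D_*}\,\|B\|_F.$$

Let $x_1,x_2$ be the next two rows, and put $Y=B[(x_1+x_2)/\sqrt2]-\mathrm{Tr}B$. This variable is centred. Its term $x_1^TBx_2$ is uncorrelated with the rest, so $\mathrm EY^2\ge\|B\|_F^2$. By (3), $\mathrm EY^4\le C\|B\|_F^4$. Hölder's inequality now gives $\mathrm EY_+=\frac12\mathrm E|Y|\ge c\|B\|_F$. By the Paley–Zygmund inequality, $Y\ge c_1\|B\|_F$ with probability at least $c_1$, where $c_1>0$ depends only on $K$. Choose $D_*$ so that $5\sqrt{D_*}\le c_1$. On this event the process stops within two rows.

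*The range $D_*<D\le D^*$.* By (21), there is a constant $\epsilon\in(0,D_*)$ such that $\|A_m-A\|_F\le\sqrt D/2$ on $[m_-,m_+]$. The matrices $A_m$ commute, and the absolute values of their eigenvalues increase with $m$. Hence, by the Paley–Zygmund inequality, with probability at least some $c_2>0$,
$$\|A_mx\|^2\ge\|A_{m_-}x\|^2\ge D/8\qquad\text{on }[m_-,m_+].$$
By (22) applied to $-F$, we have $F\le2|F(\bar m)|+|F(m_-)|+|F(m_+)|$ on the same interval. By Markov's inequality, this is at most $C$ outside an event of probability $c_2/2$.

Outside the interval, $\varphi_B\le D-\epsilon$. So (20) gives $D'\le D-c$ with probability at least $c_2/2$. After a bounded number of such steps, the process has stopped or has entered the first range. □

### 3.4. Completing the proof

We may assume $t\ge8C_0$, since smaller $t$ are covered by decreasing $c$. Let $D_i$ be the value of $D$ after $i$ rows, taken to be zero after stopping. Let $\Psi(D)=D+4C_0\sqrt D$.

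While $D_{i-1}>D^*$, put $U_i=\Psi'(D_{i-1})X_i$, with $X_i$ as in Lemma 14. Otherwise put $U_i=1$. The variable $U_i$ is nonnegative. Given the earlier rows, its second moment is at most $C$. Its conditional mean is at least one, because $(1+2s)(1-s)\ge1$ for $0\le s\le1/2$. Hence its conditional Laplace transform at $\lambda\ge0$ is at most $e^{-\lambda+C\lambda^2}$.

Take $j=\lceil(\sqrt k-t/2)^2\rceil$. Then
$$\sqrt{\Psi(D_0)}\le\sqrt k-t+2C_0\le\sqrt j-t/4.$$
On the event $D_j>D^*$, concavity of $\Psi$ gives $\sum_{i\le j}U_i\le\Psi(D_0)$. The Chernoff bound therefore yields
$$\Pr\{D_j>D^*\}\le\exp\left(-\frac{(j-\Psi(D_0))^2}{4Cj}\right)\le e^{-ct^2}.$$
At least $k-j\ge t^2/2$ rows remain. By Lemma 15, the probability of surviving all rows is at most $\min\{1,Ce^{-ct^2}\}$. After decreasing $c$, this proves Proposition 13, and with it Theorem 5. ■

## 4. Application to Covariance Misspecification in Compressive Classification

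We first establish the threshold announced in the introduction.

**Corollary 16** *Let $H$ be symmetric and $t>0$.*

*(a) If $\sqrt k\le\sqrt{d_{\rm eff}(H)}-t$, then $RHR^T\succ0$ with probability at least $1-2e^{-ct^2}$.*

*(b) If $\sqrt k\ge\sqrt{d_{\rm eff}(H)}+t$, then $RHR^T\succ0$ with probability at most $2e^{-ct^2}$.*

**Proof.** For $B=-H$ and $z=0$, the substitution $m=1/\kappa$ gives $D(B)=d_{\rm eff}(H)$. Thus (b) is Proposition 13. In case (a), (19) shows that $\Lambda_B(\sqrt k+t')<0$ for every $0\le t'<t$. Apply (5) and let $t'\uparrow t$. □

When $R\Sigma_0R^T$ is invertible, $\lambda_{\max}(M)<\lambda$ means that $R(\lambda\Sigma_0-\Sigma_1)R^T\succ0$. So a covariance mismatch of size $\lambda$ first appears at the projection dimension $d_{\rm eff}(\lambda\Sigma_0-\Sigma_1)$, up to the stated window.

We can also fix $k$ and locate the mismatch. For $\Sigma_0\succ0$, $\Sigma_1\succeq0$ and $0\le r<\sqrt d$, define
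$$\Lambda_r(\Sigma_1\,|\,\Sigma_0)=\max_{\|T-I\|_F\le r}\frac{\mathrm{Tr}(T^T\Sigma_1T)}{\mathrm{Tr}(T^T\Sigma_0T)}.$$

**Theorem 17 (Extreme eigenvalues of $M$)** *Let $0\le t\le\sqrt k$ and $\sqrt k+t<\sqrt d$. With probability at least $1-6e^{-ct^2}$, the matrix $M$ in (1) is well defined and*
$$\Lambda_{\sqrt k-t}(\Sigma_1\,|\,\Sigma_0)\ \le\ \lambda_{\max}(M)\ \le\ \Lambda_{\sqrt k+t}(\Sigma_1\,|\,\Sigma_0).$$
*If $\Sigma_1\succ0$, the same statement holds for $1/\lambda_{\min}(M)$ with the two classes exchanged.*

**Proof.** By (5) with $B=-I$, the matrix $R$ has rank $k$ outside an event of probability $2e^{-ct^2}$. The matrix $B=\Sigma_1-\Lambda_r(\Sigma_1|\Sigma_0)\Sigma_0$ satisfies $\Lambda_B(r)=0$. Apply (5) with $r=\sqrt k+t$, and (6) with $r=\sqrt k-t$. □

**Example 2** Let $\Sigma_0=\mathrm{diag}(d,1,\dots,1)$ and $\Sigma_1=\Sigma_0+\alpha e_2e_2^T$, with $\alpha>0$. The effective rank of $\Sigma_0$ is below 2. For $k\ge2$, the bound in eq. (22) of Kabán (2015) therefore returns the uncompressed value $1+\alpha$. However,
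$$\Lambda_r(\Sigma_1\,|\,\Sigma_0)\le1+\alpha\,\frac{(1+r)^2}{(\sqrt d-r)^2}.$$
For $k\ll d$, Theorem 17 shows that the mismatch is in fact $1+O(\alpha k/d)$.

The same theorem controls class separation. Let the classes be $\mathcal N(\mu_i,\Sigma_i)$, with $\Sigma_i\succ0$ and priors $\pi_i$. Put $\delta=\mu_1-\mu_0\ne0$ and $\Sigma=\pi_0\Sigma_0+\pi_1\Sigma_1$. In the large sample limit, compressive FLD uses the direction $(R\Sigma R^T)^{-1}R\delta$ and thresholds at the midpoint of the projected means.

**Corollary 18** *For $k,t$ as in Theorem 17, with probability at least $1-8e^{-ct^2}$, the error of this classifier is at most*
$$\sum_{i=0}^1\pi_i\,\Phi\left(-\frac12\sqrt{\frac{\Lambda_{\sqrt k-t}(\delta\delta^T\,|\,\Sigma)}{\Lambda_{\sqrt k+t}(\Sigma_i\,|\,\Sigma)}}\right),$$
*where $\Phi$ is the standard Gaussian distribution function.*

**Proof.** The number $s^2=\delta^TR^T(R\Sigma R^T)^{-1}R\delta$ is the largest eigenvalue of (1) for the pair $(\delta\delta^T,\Sigma)$. Let $\lambda_i$ be that eigenvalue for the pair $(\Sigma_i,\Sigma)$. In class $i$ the score is Gaussian. Its mean lies at distance $s^2/2$ from the threshold, on the correct side, and its variance is at most $s^2\lambda_i$. Now use the rank event and three one-sided bounds from the proof of Theorem 17. □

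## 5. Conclusions

Gordon's inequality extends to sub-Gaussian projections, with constant one and a dimension-free remainder, once its auxiliary vector is allowed to be any isotropic vector. The sharp effective dimension bounds on compressive covariances therefore do not depend on Gaussianity. For the compression of a symmetric matrix we also proved a matching lower bound. It locates the covariance mismatch and the class separation after projection, up to a bounded change in $\sqrt k$.

We have not tracked the dependence of $c$ on $K$. The converse is proved only for $RBR^T$. Whether the isotropic margin is exact for every set defined by one quadratic inequality in $(u,y)$ remains open.
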